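# How Many Stocks Does an Uncertainty-Averse Machine Learning Investor Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who guards against the worst case in each stock's forecast confidence interval leaves some stocks out of her portfolio. We determine how many she keeps in a market with $K\ge2$ factors, $T$ training periods, $N\gg\sqrt T$ stocks, a riskless asset and a known covariance matrix. Under exact factor pricing and regularity conditions on the loadings, she holds asymptotically $CN^{2/(K+1)}T^{(K-1)/(2K+2)}$ stocks at a fixed confidence level, with $C$ explicit. Her Sharpe ratio then matches, to order $1/T$, that of an investor who trades the factors directly if and only if $N\gg T^{(K+3)/4}$. If instead alphas are comparable to the interval widths and $N\gg T$, her Sharpe ratio diverges above an explicit threshold of mispricing and stays at the factor level below it. The results require the learner's error, net of factor shocks, to be small. We verify this for series regressions and least-squares neural networks under sampling, complexity and approximation conditions.

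## 1 Introduction

Machine learning forecasts of stock returns now come with standard errors. Liao, Ma, Neuhierl and Schilling (2024), henceforth LMNS, construct forecast confidence intervals (FCIs) for learners trained on a pooled panel. They give these intervals to an uncertainty-averse investor, who maximizes mean-variance utility under the least favorable expected returns in the intervals. Her problem is a Lasso, so some positions are exactly zero. With one risky asset, she invests precisely when the interval excludes a zero excess return.

In this paper, we ask how many stocks she holds in a large market. The one-asset rule suggests nearly all of them, because the intervals shrink as the sample grows. The answer is different because of another finding of LMNS: the error of a pooled forecast comes mainly from factor shocks. The width of a stock's interval is then approximately a norm of its loading vector. By the triangle inequality, the investor is penalized for combining stocks whose loadings point in different directions.

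We obtain three results. They treat the covariance matrix as known, as LMNS do, and allow unrestricted use of the riskless asset. Each also needs an accuracy condition on the learner, given in Section 3.1.

First, there is a sharp threshold for mispricing on the scale of the interval widths. If some exact factor pricing model fits every expected return to within a fixed fraction, below one, of its interval's half-width, mispricing adds nothing to her limiting Sharpe ratio. This holds even when the plug-in portfolio built from the same forecasts has a diverging Sharpe ratio. Above the threshold she holds a positive fraction of all stocks, and her Sharpe ratio has the maximal order.

Second, below the threshold and under a nondegeneracy condition, the number of holdings follows a power law whose constant we compute. With exact pricing and enough stocks aligned with the factor tangency portfolio, the exponent of $N$ is $2/(K+1)$. With three factors and a fixed confidence level, she holds of order $N^{1/2}T^{1/4}$ stocks.

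Third, under the same exact pricing conditions, we compute what this concentration costs. Her shortfall in squared Sharpe ratio has order $1/T+1/n$, where $n$ is the number of holdings. When $N$ exceeds $\sqrt T$ by a power of $T$, this is polynomially smaller than a lower bound that we prove, under normal idiosyncratic shocks, for the same rule applied to sample means at any confidence level.

### Related Literature

Non-participation under uncertainty aversion goes back to Dow and Werlang (1992). The max-min problem with intervals is due to Garlappi, Uppal and Wang (2007). Boyle et al. (2012) obtain concentrated portfolios when otherwise similar assets differ in an exogenous level of ambiguity. Chen et al. (2024) give comparative statics for the number of assets under ellipsoidal uncertainty and fixed trading costs. Here the interval widths come from the estimator, and trading is free.

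The closest results on the number of positions concern the long-only minimum variance portfolio. With one factor, Clarke, de Silva and Thorley (2011) show that it holds the stocks below a threshold beta, and Kercheval and Sowunmi (2026) characterize the limiting proportion of such stocks. With several factors, Gunther, Kercheval and Sowunmi (2026) show that a hyperplane in the space of loadings separates held from unheld stocks. Our first-order condition is of the same kind. We go on to find the rate and constant with which the proportion vanishes, with several factors and estimated expected returns. We know of no earlier result of this type for an uncertainty-averse investor.

Fan, Zhang and Yu (2012) and Ao, Li and Zheng (2019) give guarantees for $\ell_1$-constrained portfolios. They also account for covariance estimation, which we do not. Gross-exposure arguments give errors of order $\sqrt{\log N/T}$, and Section 4 obtains a faster, exact rate in our more structured setting. In Da, Nagel and Xiu (2024), alphas survive because they are hard to learn. In our Theorem 1 they are learned and still go unused.

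Two further ideas are borrowed. The reading of a return regression through a conditional factor model is from Fan et al. (2022), and our Proposition 1 is a quantitative form of the LMNS expansion. The balance between a locally quadratic cost and a quadratic regularizer also determines the size of the support in regularized optimal transport (Garriz-Molina, González-Sanz and Mordant, 2024; González-Sanz and Nutz, 2024).

## 2 Background and Intuition

### 2.1 Pooled Forecasts and the No-Holding Portfolio

Excess returns follow

$$
y_{i,t}=g_\alpha(x_{i,t-1})+g_\beta(x_{i,t-1})'f_t+u_{i,t},\qquad u_{i,t}=\sigma(x_{i,t-1})\zeta_{i,t},
$$

where $x_{i,t}\in\mathbb R^d$ are characteristics. The factors are i.i.d. with mean $\lambda\neq0$ and covariance normalized to $I_K$, so $\|\lambda\|$ is their maximal Sharpe ratio. The $\zeta_{i,t}$ are i.i.d. with mean zero and variance one. The arrays $x$, $f$ and $\zeta$ are mutually independent.

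Write $\alpha_i,\beta_i,\sigma_i$ for the values of $g_\alpha,g_\beta,\sigma$ at $x_{i,T}$. Next period's returns have conditional mean and covariance

$$
\mu=\alpha+B\lambda,\qquad \Sigma=BB'+D,\qquad D=\operatorname{diag}(\sigma_i^2),
$$

where $B$ has rows $\beta_i'$. Let $\rho_i=\|\beta_i\|^2/\sigma_i^2$ be the ratio of systematic to idiosyncratic variance.

The learner $\widehat g$ is a pooled least-squares fit of $y_{i,t}$ on $x_{i,t-1}$ for $t=1,\dots,T$, and $\widehat\mu_i=\widehat g(x_{i,T})$. The LMNS standard error uses a vector $\Phi$ of $J$ basis functions. With $\Phi_{it}=\Phi(x_{i,t-1})$ and $\widehat Q=(NT)^{-1}\sum_{i,t}\Phi_{it}\Phi_{it}'$, it is

$$
\widehat{\mathrm{SE}}_j^{\,2}=\sum_{t=1}^T\Big[\Phi(x_{j,T})'\widehat Q^{-1}\frac1{NT}\sum_{i=1}^N\Phi_{it}\{y_{i,t}-\widehat g(x_{i,t-1})\}\Big]^2. \tag{2.1}
$$

For a critical value $\epsilon>0$, the FCI is $\widehat\mu_i\pm q_i$ with $q_i=\epsilon\,\widehat{\mathrm{SE}}_i$. Taking the worst case in each interval, as in problem (4.2) of LMNS, gives

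$$
\widehat\omega=\arg\max_{\omega\in\mathbb R^N}\ \omega'\widehat\mu-\sum_iq_i|\omega_i|-\frac\gamma2\omega'\Sigma\omega . \tag{2.2}
$$

We study the number of holdings, the scaled idiosyncratic variance and the out-of-sample Sharpe ratio:

$$
n=\#\{i:\widehat\omega_i\ne0\},\qquad \mathrm{IV}=\gamma^2\widehat\omega'D\widehat\omega,\qquad \mathrm{SR}=\frac{\widehat\omega'\mu}{\sqrt{\widehat\omega'\Sigma\widehat\omega}},
$$

with $\mathrm{SR}=0$ if $\widehat\omega=0$. The scale of the intervals is

$$
\kappa=\epsilon/\sqrt T .
$$

The critical value may vary with the sample size, as under a Bonferroni correction. We measure mispricing on the same scale, writing $g_\alpha=\kappa a$ and $\alpha_i=\kappa a_i$ for a fixed function $a$. Exact pricing is the case $a=0$.

### 2.2 Why Significant Stocks Are Dropped

This subsection is heuristic. Let $\bar f$ be the sample mean of the factors and $S=T^{-1}\sum_t(f_t-\bar f)(f_t-\bar f)'$. Pooling averages out idiosyncratic shocks, so

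$$
\widehat\mu_i\approx\alpha_i+\beta_i'\bar f,\qquad q_i\approx\kappa s_i,\qquad s_i:=\sqrt{\beta_i'S\beta_i}\approx\|\beta_i\|. \tag{2.3}
$$

The penalty in (2.2) is therefore about

$$
\kappa\sum_i\|\beta_i\omega_i\|\ \ge\ \kappa\|B'\omega\|.
$$

Equality requires all the exposures $\beta_i\omega_i$ to point the same way.

Under exact pricing, the investor wants total exposure close to $\lambda/\gamma$. Suppose she uses the stocks whose loadings lie within an angle $r$ of $\pm\lambda$. She pays an excess penalty of order $\kappa r^2$. There are about $Nr^{K-1}$ such stocks, so she bears idiosyncratic variance of order $1/(Nr^{K-1})$. Equating the two costs gives

$$
r^2\asymp(N\kappa)^{-2/(K+1)},\qquad n\asymp N^{2/(K+1)}\kappa^{-(K-1)/(K+1)} .
$$

Whether a stock is held thus depends on a margin of $\kappa r^2$ in its expected return. This is much smaller than its standard error, so asymptotic normality of the forecasts is not enough to determine $n$.

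## 3 The Number of Holdings

The formal assumptions are in Appendix A. Assumption 1 requires a fixed $K$, i.i.d. stocks with bounded and nondegenerate loadings and volatilities, $\kappa\to0$ and $N\kappa\to\infty$. For fixed $\epsilon$, the last condition is $N\gg\sqrt T$. We write $X\asymp_PY$ if $cY\le X\le CY$ with probability tending to one, for constants $c,C>0$.

### 3.1 Accuracy of the Learner

The learner enters only through the relative errors in (2.3),

$$
e_i=\kappa^{-1}\big(|\widehat\mu_i-\alpha_i-\beta_i'\bar f|+|q_i-\kappa s_i|\big).
$$

**Condition R($h$).** For a given deterministic sequence $0<h\le1$ and every $\eta>0$,

$$
\sum_ie_i^2\,1\{e_i>\eta h\}=o_P(h/\kappa).
$$

Either $\max_ie_i=o_P(h)$ or $\sum_ie_i^2=o_P(h/\kappa)$ is sufficient. Condition R($h$) implies R(1).

Let $\varphi_J$ and $\varphi_{\mathcal G}$ be the approximation errors of the basis and of a network class $\mathcal G$. Let $p$ be the complexity of $\mathcal G$, as defined in Assumption 3.

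**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta_J=\log N\sqrt{J/N}+\sqrt J\varphi_J$.*

*(i) If $\widehat g$ is the series regression on $\Phi$, then R($h$) holds provided $\delta_J+\sqrt{JT}\varphi_J=o(h\min\{1,\epsilon\})$.*

*(ii) Let $\widehat g$ be a least-squares network satisfying Assumption 3(i), let $\epsilon$ be fixed, and put $\Lambda=p\log^2N+NT\varphi_{\mathcal G}^2$. Then R($h$) holds provided $\delta_J=o(h)$ and $\Lambda=o(h\sqrt T)$. If the smoothness condition in Assumption 3(ii) also holds, the requirement on $\Lambda$ may be replaced by $\sqrt T\{\Lambda/(NT)\}^{s_0/(2s_0+d)}=o(h)$.*

Part (i) allows arbitrary persistence in characteristics. Part (ii) requires them to be independent over time.

To interpret the rates, fix $\epsilon$ and suppose approximation errors are negligible. Networks then satisfy R(1) if $p\log^2N=o(\sqrt T)$. For every $K\ge3$, series forecasts satisfy the stronger condition needed in Theorem 2 if $J\log^2N=o(\sqrt T)$. Up to one logarithm, both are the complexity restriction imposed by LMNS.

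### 3.2 A Threshold for Mispricing

Define

$$
M(\vartheta)=\operatorname*{ess\,sup}\frac{|a_i+\beta_i'\vartheta|}{\|\beta_i\|},\qquad \Delta=\min_{\vartheta\in\mathbb R^K}M(\vartheta).
$$

Here $M(\vartheta)$ is the largest pricing error of the exact factor model with premia $\lambda-\kappa\vartheta$, measured in interval half-widths. When $\Delta<1$, let

$$
\mathcal C=\{\vartheta:M(\vartheta)\le1\},\qquad \Theta^*=\arg\max_{\vartheta\in\mathcal C}\lambda'\vartheta .
$$

The set $\mathcal C$ is compact and convex. The points of $\Theta^*$ give the least favorable premia that fit all stocks.

**Theorem 1.** *Suppose Assumption 1 and R(1) hold.*

*(i) If $\Delta>1$, then $n\asymp_PN$ and $\mathrm{SR}\asymp_P\sqrt{1+N\kappa^2}$.*

*(ii) If $\Delta<1$, then $\gamma B'\widehat\omega=\bar f-\kappa\theta$ with $\operatorname{dist}(\theta,\Theta^*)\to^P0$, and*

$$
\mathrm{SR}\to^P\|\lambda\|,\qquad \mathrm{IV}=o_P(\kappa),\qquad \kappa n\to^P\infty .
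$$

*If also $\max_{\vartheta\in\Theta^*}|a_i+\beta_i'\vartheta|<\|\beta_i\|$ almost surely, then $n/N\to^P0$.*

*(iii) If $\Delta>0$, the maximal Sharpe ratio satisfies $\sqrt{\mu'\Sigma^{-1}\mu}\asymp_P\sqrt{1+N\kappa^2}$. The plug-in portfolio $\gamma^{-1}\Sigma^{-1}\widehat\mu$ attains a fraction $1-o_P(1)$ of it.*

Take a fixed confidence level, $N\gg T$ and $0<\Delta<1$. The forecasts reveal a portfolio with a diverging Sharpe ratio, yet the investor's own ratio tends to $\|\lambda\|$. Uncertainty about factor premia cancels in a hedged position, but stock-by-stock intervals charge her for it on both legs.

### 3.3 The Power Law

Call $\pm\beta_i/\|\beta_i\|$ the *direction* of stock $i$, with the sign chosen to make its inner product with $\lambda$ nonnegative. Let $v_m$ be the volume of the unit ball in $\mathbb R^m$. The next theorem is our main result.

**Theorem 2 (Exact pricing).** *Suppose Assumption 1 holds with $a=0$ and $K\ge2$, and R($h$) holds with $h=(N\kappa)^{-2/(K+1)}$. Near $\lambda/\|\lambda\|$, suppose that the direction has a continuous density with respect to surface measure, and that the conditional mean of $\rho_i$ given the direction is continuous. Let $\psi>0$ and $\bar\rho$ be their values at that point. Then $n/n^*\to^P1$, where*

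$$
n^*=(v_{K-1}\psi N)^{\frac2{K+1}}\left(\frac{(K+1)\|\lambda\|\sqrt T}{\bar\rho\,\epsilon}\right)^{\frac{K-1}{K+1}}. \tag{3.1}
$$

*Moreover,*

$$
\mathrm{IV}=(1+o_P(1))\frac{2(K+1)}{K+3}\frac{\|\lambda\|^2}{\bar\rho\,n^*},\qquad
\gamma B'\widehat\omega=\Big(1-\frac\kappa{\|\bar f\|}\Big)\bar f+o_P(\kappa).
$$

The last formula is the exposure chosen by an investor who trades the factors and uses a joint confidence ball of radius $\kappa$ for their premia. The $N$ separate intervals reproduce that joint rule.

For $K=3$ and uniformly distributed directions, (3.1) becomes $n^*=\sqrt{2N\|\lambda\|/(\bar\rho\kappa)}$. Take $N=3000$, $T=240$, $\epsilon=1.96$, $\|\lambda\|=0.3$ and $\bar\rho=0.25$. The leading-order formula then gives about 240 stocks, and quadrupling the market only doubles this number.

The market may contain no stocks aligned with $\lambda$. An upper bound survives in that case.

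**Proposition 2.** *Suppose Assumption 1 holds with $a=0$ and $K\ge3$, the direction has a bounded density, and R($h$) holds with $h=(N\kappa)^{-1/2}$. Then $n=O_P(\sqrt{N/\kappa})$.*

More generally, the investor builds her exposure from several groups of stocks. Assumption 4 describes the regular case. There, $(a_i,\beta_i)/\|\beta_i\|$ depends, up to sign, on an $m$-dimensional index, which may be the characteristic vector itself. At the least favorable premia, the pricing error reaches the edge of the interval at $k\le K$ interior values of the index, called *contact points*. Point $j$ has signed unit loading $\xi_j$, density $\psi_j$, mean variance ratio $\bar\rho_j$ and positive definite curvature matrix $H_j$.

**Theorem 3 (General case).** *Suppose Assumptions 1 and 4 hold, and R($h$) holds with $h=(N\kappa)^{-2/(m+2)}$. Then $\lambda=\sum_j\ell_j\xi_j$ for unique $\ell_j\ge0$. With*

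$$
n_j^*=\left(\frac{v_m\psi_jN}{\sqrt{\det H_j}}\right)^{\frac2{m+2}}\left(\frac{(m+2)\ell_j}{\bar\rho_j\kappa}\right)^{\frac m{m+2}},
$$

*we have*

$$
n=(1+o_P(1))\sum_jn_j^*,\qquad
\mathrm{IV}=(1+o_P(1))\frac{2(m+2)}{m+4}\sum_{j:\ell_j>0}\frac{\ell_j^2}{\bar\rho_jn_j^*}.
$$

*All but $o_P(n)$ of the holdings have an index within $o_P(1)$ of a contact point.*

For an example, let $d\ge K\ge2$ and let $x=(x^{(1)},x^{(2)})$ be uniform on $[-1,1]^{K-1}\times[-1,1]^{d-K+1}$. Take $g_\beta=(1,x^{(1)})$, $\sigma=1$, and $\lambda$ a positive multiple of the first coordinate vector. Set $a=-\eta\|g_\beta\|\,\|x^{(2)}\|^2$.

For $\eta=0$, the loading conditions of Theorem 2 hold. For $0<\eta<1/d$, Assumption 4 holds with $m=d$, one contact point at the origin, and $H_1=\operatorname{diag}(I,2\eta I)$. Mispricing that is an arbitrarily small fraction of the interval widths thus changes the exponent of $N$ from $2/(K+1)$ to $2/(d+2)$.

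## 4 Out-of-Sample Performance

### 4.1 The Cost of Concentration

Under exact pricing, no portfolio has a Sharpe ratio above $\|\lambda\|$. Define the shortfall

$$
\mathcal L=\|\lambda\|^2-\mathrm{SR}^2 .
$$

Our benchmark investor observes the factors, trades them directly and holds $\bar f/\gamma$. For her, $T\mathcal L\to^d\chi^2_{K-1}$.

**Theorem 4.** *(i) Under the conditions of Theorem 2 with $\epsilon$ fixed,*

$$
T\mathcal L=(1+o_P(1))\left[X_T+\frac{2(K+1)}{K+3}\frac{\|\lambda\|^2}{\bar\rho}\frac T{n^*}\right],\qquad X_T\to^d\chi^2_{K-1}.
$$

*Hence $T\mathcal L\to^d\chi^2_{K-1}$ if and only if $N/T^{(K+3)/4}\to\infty$.*

*(ii) Suppose Assumption 1 and R(1) hold with $a=0$, $K\ge2$ and $\epsilon=O(T^{-1/2})$. Then $T\mathcal L\to^d\chi^2_{K-1}$.*

At a fixed confidence level, matching the benchmark takes $N\gg T^{3/2}$ stocks with three factors and $N\gg T^2$ with five. Part (ii) removes the dependence on $K$ by using much narrower intervals. For series forecasts under Assumption 2 with negligible approximation error, the choice $\epsilon=T^{-1/2}$ works once $N\gg JT\log^2N$. An investor certain of exact pricing could impose it on her forecasts instead, but rule (2.2) does not use that knowledge.

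### 4.2 Comparing with Plug-In and Sample-Mean Portfolios

The next theorem shows what is lost by dropping either the intervals or the pooling. Part (i) is a version of the familiar cost of estimating many means (Kan and Zhou, 2007).

**Theorem 5.** *Suppose Assumption 1(i)–(ii) holds with $a=0$, the $\zeta_{i,t}$ are normal, and $N,T\to\infty$. There is $c>0$ such that the following bounds hold with probability tending to one.*

*(i) Under Assumption 2 with $J\to\infty$, the plug-in portfolio based on series forecasts has $\mathcal L\ge cJ/T$.*

*(ii) Suppose each stock's characteristics $x_i$ are constant over time and $\log^3N\le T$. In (2.2), use the sample means $\widehat\mu_i=T^{-1}\sum_ty_{i,t}$ and the half-widths $q_i=\epsilon\,w(x_i)/\sqrt T$, for any fixed function $w\ge0$. Then, simultaneously for all $\epsilon\ge0$,*

$$
\mathcal L\ge\frac c{\sqrt{T\log N}} .
$$

Taking $w$ to be total volatility gives the intervals of Garlappi et al. (2007), and $w=1$ gives an ordinary Lasso penalty. The bound holds even if $\epsilon$ is chosen with hindsight. For $K=3$ and $N=T$ it has order $(T\log T)^{-1/2}$, whereas Theorem 4(i) gives order $T^{-3/4}$ for pooled intervals.

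## 5 Conclusion

Confidence intervals from accurate pooled learners measure systematic exposure. An investor who takes the worst case in each interval therefore avoids combining dissimilar loadings. Under the stated conditions, this produces an explicit power law for her number of holdings and a threshold below which she leaves learnable mispricing unused.

The analysis does not cover an estimated covariance matrix, a full-investment constraint, a growing number of factors, or the boundary $\Delta=1$. The exact counts also need R($h$) at the stated margin. We make no claim about them for noisier learners.

## A Assumptions

**Assumption 1 (Market).**

(i) The model of Section 2.1 holds, with $K$ and the laws of $f_t$ and $\zeta_{i,t}$ fixed.

(ii) The $x_{i,T}$ are i.i.d. with a fixed law. The functions $a$, $g_\beta$ and $\sigma$ are fixed and bounded. Both $\|g_\beta\|$ and $\sigma$ are bounded away from zero, and $\mathbb E\beta_i\beta_i'$ is nonsingular.

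(iii) $N,T\to\infty$, $\epsilon$ is deterministic, $\kappa\to0$ and $N\kappa\to\infty$.

**Assumption 2 (Panel and basis).**

(i) The histories $(x_{i,0},\dots,x_{i,T})$ are i.i.d. across $i$, and all $x_{i,t}$ have the same law. The variables $f_t$ and $\zeta_{i,t}$ are sub-Gaussian.

(ii) $\mathbb E\Phi_{it}\Phi_{it}'=I_J$ and $\sup_x\|\Phi(x)\|^2\le CJ$. The function $g_\alpha$ and each coordinate of $g_\beta$ lie within $\varphi_J$ of the span of $\Phi$ in the supremum norm.

(iii) $\log N\asymp\log T$, $J\le T$, $J^2\log N=O(N)$ and $\sqrt J\varphi_J\to0$.

**Assumption 3 (Network).**

(i) The $x_{i,t}$ are also independent over $t$. The estimator $\widehat g$ is a measurable least-squares minimizer over a class $\mathcal G$ of functions bounded by a fixed constant. For some $p\ge1$ and all $\eta\in(0,1)$, the class has a supremum-norm $\eta$-cover of size at most $(CT/\eta)^p$. For every $\vartheta$ with $\|\vartheta-\lambda\|\le1$, some member of $\mathcal G$ is within $\varphi_{\mathcal G}$ of $g_\alpha+g_\beta'\vartheta$ in that norm.

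(ii) The characteristics take values in $[0,1]^d$ and have a density bounded away from zero there. For a fixed integer $s_0\ge1$, the functions $a$, $g_\beta$ and all members of $\mathcal G$ have uniformly bounded $C^{s_0}$ norms.

**Assumption 4 (Regular contact).**

(i) There is an index $\chi_i\in\mathbb R^m$, $m\ge1$, which is a fixed function of $x_{i,T}$ and has compact support $\mathcal X$. There are continuous functions $\bar a,\xi$ on $\mathcal X$ such that $(a_i,\beta_i)/\|\beta_i\|=\pm(\bar a(\chi_i),\xi(\chi_i))$.

(ii) $\Delta<1$ and $\Theta^*=\{\theta^*\}$. The function $t^*(\chi)=|\bar a(\chi)+\xi(\chi)'\theta^*|$ equals one exactly at finitely many points $\chi^{(1)},\dots,\chi^{(k)}$, all interior to $\mathcal X$.

(iii) Near each $\chi^{(j)}$, the functions $\bar a,\xi$ are $C^2$, the index has a continuous density, and $\mathbb E(\rho_i\mid\chi_i=\chi)$ is continuous. The last two take the values $\psi_j>0$ and $\bar\rho_j$ at $\chi^{(j)}$. The matrix $H_j=-\nabla^2t^*(\chi^{(j)})$ is positive definite.

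(iv) The vectors $\xi_j=\operatorname{sgn}\{\bar a(\chi^{(j)})+\xi(\chi^{(j)})'\theta^*\}\,\xi(\chi^{(j)})$ are linearly independent.

## B Proofs

Positive constants $c,C$ may change from line to line. Inequalities between random quantities are understood to hold with probability tending to one.

### B.1 Preliminaries

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be i.i.d., and let $\mathcal A$ be a suitably measurable class of sets of fixed finite VC dimension. With probability tending to one, for all $A\in\mathcal A$,*

$$
\big|\#\{i:Z_i\in A\}-NP(A)\big|\le C\big(\sqrt{NP(A)\log N}+\log N\big).
$$

We apply it to sets defined by a bounded number of polynomial inequalities of bounded degree, possibly intersected with a fixed set. Since the bound is uniform, the coefficients may depend on the data. It also holds for counts weighted by the bounded variables $\rho_i$, because $\rho_i=\int_0^C1\{\rho_i>u\}\,du$.

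**First-order conditions.** Write

$$
\widehat\mu_i/\kappa=a_i+\beta_i'\bar f/\kappa+r_i,\qquad q_i/\kappa=s_i+\tilde r_i,
$$

so that $e_i=|r_i|+|\tilde r_i|$. Define

$$
W=\gamma\widehat\omega/\kappa,\quad b=B'W,\quad \theta=\bar f/\kappa-b,\quad V=W'DW,\quad \Gamma=\sum_i\|\beta_i\||W_i| .
$$

Then $\gamma B'\widehat\omega=\kappa b=\bar f-\kappa\theta$ and $\mathrm{IV}=\kappa^2V$. Problem (2.2) is strictly concave. With $\operatorname{soft}(x,q)=\operatorname{sgn}(x)(|x|-q)_+$, its first-order conditions are

$$
\sigma_i^2W_i=\operatorname{soft}(a_i+\beta_i'\theta+r_i,\ s_i+\tilde r_i). \tag{B.1}
$$

Since $S\to^PI_K$, we have $\max_i|s_i/\|\beta_i\|-1|=o_P(1)$. Put $t_i=|a_i+\beta_i'\theta|/s_i$. For some $|\tilde e_i|\le e_i/s_i$, and uniformly in $i$,

$$
\begin{aligned}
\|\beta_i\||W_i|&=(1+o_P(1))\,\rho_i(t_i-1+\tilde e_i)_+,\\
\sigma_i^2W_i^2&=(1+o_P(1))\,\rho_i(t_i-1+\tilde e_i)_+^2 .
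\end{aligned} \tag{B.2}
$$

**Exceptional stocks.** Under R($h$), a diagonal argument gives a sequence $\eta_N\to0$ such that $\mathcal E=\{i:e_i>\eta_Nh\}$ satisfies $\sum_{\mathcal E}e_i^2=o_P(\eta_N^2h/\kappa)$. Consequently, for some deterministic $h_0=o(h)$,

$$
\sum_{i\in\mathcal E}e_i^{\,l}=o_P(h^{l-1}/\kappa)\quad(l=0,1,2),\qquad \max_{i\notin\mathcal E}|\tilde e_i|\le h_0 . \tag{B.3}
$$

### B.2 Proof of Theorem 1

**Step 1: a basic inequality.** Take $h=1$ in (B.3). By Cauchy–Schwarz,

$$
\sum_ie_i|W_i|\le C\eta_N\Gamma+C\Big(V\sum_{\mathcal E}e_i^2\Big)^{1/2}=o_P(1)(\Gamma+V+1/\kappa).
$$

Multiplying (B.1) by $W_i$ and summing therefore gives

$$
\sum_ia_iW_i+\theta'b=(1+o_P(1))(V+\Gamma)+o_P(1/\kappa). \tag{B.4}
$$

For fixed $\vartheta$, we have $\sum_ia_iW_i+\vartheta'b\le M(\vartheta)\Gamma$. Also,

$$
(\theta-\vartheta)'b=(\theta-\vartheta)'(\bar f/\kappa-\vartheta)-\|\theta-\vartheta\|^2 .
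$$

Hence

$$
\tfrac12V+\{1-M(\vartheta)+o_P(1)\}\Gamma\le(\theta-\vartheta)'(\bar f/\kappa-\vartheta)+o_P(1/\kappa). \tag{B.5}
$$

**Step 2: $\theta$ is bounded.** Define

$$
L_N(\vartheta)=\frac1N\sum_i\frac{(|a_i+\beta_i'\vartheta|-s_i)_+^2}{\sigma_i^2},\qquad
L(\vartheta)=\mathbb E\frac{(|a_i+\beta_i'\vartheta|-\|\beta_i\|)_+^2}{\sigma_i^2}.
$$

The function $L$ is continuous and vanishes exactly where $M\le1$. By the law of large numbers and local Lipschitz continuity, $L_N\to^PL$ uniformly on bounded sets. Nonsingularity of $\mathbb E\beta_i\beta_i'$ gives $L_N(\vartheta)\ge c\|\vartheta\|^2-C$ for all $\vartheta$.

By (B.3) and $N\kappa\to\infty$, we have $\sum_ie_i^2=o_P(N)$. Thus (B.1) implies

$$
L_N(\theta)\le2V/N+o_P(1). \tag{B.6}
$$

Take $\vartheta=0$ in (B.5) and use $\Gamma\le C\sqrt{NV}$. This gives $V\le CN+C\|\theta\|/\kappa$. Combining it with (B.6) and the quadratic lower bound yields

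$$
\|\theta\|\le C,\qquad V\le CN,\qquad \kappa b\to^P\lambda .
$$

We will also use the identity

$$
\mathrm{SR}=\frac{\kappa^2\sum_ia_iW_i+\lambda'(\kappa b)}{\sqrt{\|\kappa b\|^2+\kappa^2V}} . \tag{B.7}
$$

**Step 3: part (i).** If $\Delta>1$, then $L$ is bounded away from zero on bounded sets, so $V\ge cN$ by (B.6). From (B.1), $|W_i|\le C(1+e_i)$. Together with (B.3), this gives $V\le Cn+o_P(N)$, and hence $n\ge cN$.

By (B.4), $\sum_ia_iW_i\ge V/2-C/\kappa\ge cN$. The same sum is at most $C\Gamma\le CN$. The claim about SR follows from (B.7).

**Step 4: part (ii).** Apply (B.5) at a point with $M(\vartheta)<1$ to obtain

$$
V+\Gamma\le C/\kappa . \tag{B.8}
$$

By (B.6), $L(\theta)\to^P0$, so $\operatorname{dist}(\theta,\mathcal C)\to^P0$. For every $\vartheta$ with $M(\vartheta)<1$, (B.5) also gives

$$
0\le\kappa V/2\le\lambda'(\theta-\vartheta)+o_P(1).
$$

Such points are dense in $\mathcal C$, because $M$ is convex and $\Delta<1$. It follows that $\kappa V\to^P0$ and $\lambda'\theta\to^P\max_{\mathcal C}\lambda'\vartheta$. By compactness, $\operatorname{dist}(\theta,\Theta^*)\to^P0$.

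Thus $\mathrm{IV}=o_P(\kappa)$, and (B.7)–(B.8) give $\mathrm{SR}\to^P\|\lambda\|$. Cauchy–Schwarz gives $\|b\|^2\le CnV$, so $\kappa n\ge c/(\kappa V)\to^P\infty$.

Finally, let $\bar t_i=\max_{\Theta^*}|a_i+\beta_i'\vartheta|/\|\beta_i\|$. Uniformly in $i$, $t_i\le\bar t_i+o_P(1)$. For each $\eta>0$, we therefore have $n\le|\mathcal E|+\#\{i:\bar t_i>1-\eta\}$. If $\bar t_i<1$ almost surely, the law of large numbers followed by $\eta\downarrow0$ gives $n/N\to^P0$.

**Step 5: part (iii).** Since $\Sigma\succeq D$ and $B'\Sigma^{-1}B\preceq I_K$, we have $\mu'\Sigma^{-1}\mu\le C(1+N\kappa^2)$.

Let $\Pi$ project onto the orthogonal complement of the columns of $B$. The portfolio $\Pi\alpha$ has squared Sharpe ratio at least $c\|\Pi\alpha\|^2$. Because $\Delta>0$,

$$
\frac{\|\Pi\alpha\|^2}{N\kappa^2}\to^P\min_\vartheta\mathbb E(a_i+\beta_i'\vartheta)^2>0 .
$$

The portfolio $B(B'B)^{-1}\lambda$ has Sharpe ratio tending to $\|\lambda\|$. These two portfolios give the lower bound. Lastly,

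$$
(\widehat\mu-\mu)'\Sigma^{-1}(\widehat\mu-\mu)\le2\|\bar f-\lambda\|^2+C\kappa^2\sum_ie_i^2=o_P(1+N\kappa^2).
$$

The fraction attained by the plug-in portfolio is the cosine between $\widehat\mu$ and $\mu$ in the $\Sigma^{-1}$ inner product. It therefore tends to one. $\square$

### B.3 Proof of Theorem 3

Put $\nu=m/2$, so that $N\kappa h^{1+\nu}=1$. By Theorem 1(ii), $\theta\to^P\theta^*$, and (B.8) holds.

**Step 1: counting stocks near a contact point.** Define

$$
t(\chi;\vartheta,\Omega)=\frac{|\bar a(\chi)+\xi(\chi)'\vartheta|}{\sqrt{\xi(\chi)'\Omega\,\xi(\chi)}},
$$

so that $t_i=t(\chi_i;\theta,S)$. Choose disjoint closed balls $U_j$ around the contact points, within the neighborhoods of Assumption 4(iii), on which $t^*$ is positive and strongly concave. Outside these balls, $t^*\le1-c$.

As $(\vartheta,\Omega)\to(\theta^*,I_K)$, the function $t$ converges to $t^*$ uniformly on $\mathcal X$ and in $C^2(U_j)$. It therefore has a unique maximizer in $U_j$, which tends to $\chi^{(j)}$. Its maximum value $M_j$ tends to one.

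If also $y\downarrow0$, Taylor's theorem places the set $\{\chi\in U_j:t>M_j-y\}$ between two ellipsoids $\{u'H_ju<2y(1\pm o(1))\}$ centered at the maximizer. Its probability is thus

$$
(1+o(1))A_jy^\nu,\qquad A_j=\frac{2^\nu v_m\psi_j}{\sqrt{\det H_j}} .
$$

Its $\rho_i$-weighted probability is $(1+o(1))A_j\bar\rho_jy^\nu$.

From now on evaluate $M_j$ at $(\theta,S)$. Define

$$
F_{j,0}(y)=\#\{i:\chi_i\in U_j,\ t_i>M_j-y\},\qquad
F_{j,l}(y)=\sum_{i:\chi_i\in U_j}\rho_i(t_i-M_j+y)_+^{\,l}\quad(l=1,2).
$$

These functions vanish for $y\le0$. The function $F_{j,1}$ is the integral of the weighted count, and $F_{j,2}$ is twice the integral of $F_{j,1}$.

The level sets of $t_i$ are given by quadratic inequalities in $(a_i,\beta_i)$, so Lemma 1 applies. Its error is negligible relative to $Ny^\nu+Nh^\nu$, because $Nh^\nu\ge N^{1/(1+\nu)}\gg\log N$. For any sequence $y_N\to0$, we obtain, uniformly over $0\le z\le y_N/h$,

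$$
\kappa h^{1-l}F_{j,l}(hz)=(1+o_P(1))\,C_{j,l}z^{\nu+l}+o_P(1)z^l,\qquad l=0,1,2, \tag{B.9}
$$

where

$$
C_{j,0}=A_j,\qquad C_{j,1}=\frac{A_j\bar\rho_j}{\nu+1},\qquad C_{j,2}=\frac{2A_j\bar\rho_j}{(\nu+1)(\nu+2)} .
$$

Choose $y_N$ so that $|M_j-1|+h\le y_N$ with probability tending to one.

**Step 2: exceptional stocks are negligible.** Let $z_j=(M_j-1)_+/h$. By (B.2), (B.3) and (B.8),

$$
F_{j,1}(M_j-1-h_0)\le C\Gamma+C\sum_{\mathcal E}e_i\le C/\kappa .
$$

Hence (B.9) gives $z_j=O_P(1)$, and so $\max_i(t_i-1)_+=O_P(h)$.

By (B.2) and (B.3), the stocks in $\mathcal E$ now contribute $o_P(h^{l-1}/\kappa)$ to $n$, $\Gamma$ and $V$, for $l=0,1,2$ respectively. The same bounds hold for their contributions to $F_{j,l}(M_j-1\pm h_0)$.

Every other held stock has $t_i>1-h_0$. Its index is therefore within $o_P(1)$ of a contact point, uniformly over these stocks. Let $n_j,\Gamma_j,V_j$ be the contributions to $n,\Gamma,V$ of those with index in $U_j$.

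By (B.2), these three quantities lie between $F_{j,l}(M_j-1-h_0)$ and $F_{j,l}(M_j-1+h_0)$ for $l=0,1,2$ respectively, up to factors $1+o_P(1)$ and the negligible contributions just bounded. Since $h_0=o(h)$, (B.9) gives

$$
\big(\kappa hn_j,\ \kappa\Gamma_j,\ \kappa V_j/h\big)=\big(C_{j,0}z_j^\nu,\ C_{j,1}z_j^{\nu+1},\ C_{j,2}z_j^{\nu+2}\big)+o_P(1). \tag{B.10}
$$

**Step 3: the factor exposure determines $z_j$.** For a held stock outside $\mathcal E$, we have $|a_i+\beta_i'\theta|\ge c$ and $r_i=o(1)$. By (B.1), $W_i$ has the sign of $a_i+\beta_i'\theta$. If its index is in $U_j$, it follows that, uniformly,

$$
\beta_iW_i=\|\beta_i\||W_i|\,(\xi_j+o_P(1)).
$$

Summing and using $\kappa b\to^P\lambda$ gives

$$
\lambda=\sum_j(\kappa\Gamma_j)\xi_j+o_P(1).
$$

Thus $\lambda$ lies in the closed cone spanned by the $\xi_j$. By linear independence, the coefficients $\ell_j$ are unique and $\kappa\Gamma_j\to^P\ell_j$. At least one is positive, since $\lambda\neq0$.

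Equation (B.10) now yields

$$
z_j\to^Pz_j^*=\left(\frac{(\nu+1)\ell_j}{A_j\bar\rho_j}\right)^{1/(\nu+1)},
$$

and then

$$
\kappa hn\to^P\sum_jA_j(z_j^*)^\nu,\qquad \frac{\mathrm{IV}}{\kappa h}\to^P\frac2{\nu+2}\sum_j\ell_jz_j^* .
$$

Direct substitution shows that $n_j^*=A_j(z_j^*)^\nu/(\kappa h)$. When $\ell_j>0$, it also shows that $\kappa h\ell_jz_j^*=(\nu+1)\ell_j^2/(\bar\rho_jn_j^*)$. These identities give both formulas. $\square$

### B.4 Proofs of Theorem 2 and Proposition 2

**Theorem 2.** We verify Assumption 4. Let $\bar\lambda=\lambda/\|\lambda\|$, and let $\chi_i$ be the projection of the direction of stock $i$ onto $\bar\lambda^\perp\cong\mathbb R^{K-1}$. Take $\bar a=0$ and

$$
\xi(\chi)=\chi+\sqrt{1-\|\chi\|^2}\,\bar\lambda .
$$

Then $\Delta=0$ and $\bar\lambda\in\mathcal C$. The density of $\chi_i$ at zero is $\psi$, because the projection has Jacobian one there.

Every $\vartheta\in\mathcal C$ satisfies $\xi(\chi)'\vartheta\le1$ for $\chi$ near zero. In particular, $\bar\lambda'\vartheta\le1$. If equality holds, the gradient of $\xi(\chi)'\vartheta$ must vanish at zero, which forces $\vartheta=\bar\lambda$.

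Hence $\theta^*=\bar\lambda$ and $t^*(\chi)=\sqrt{1-\|\chi\|^2}$. Theorem 3 applies with $m=K-1$, $k=1$, $H_1=I$ and $\ell_1=\|\lambda\|$. The exposure formula follows because both $\theta$ and $\bar f/\|\bar f\|$ tend to $\bar\lambda$. $\square$

**Proposition 2.** Here $Nh=1/(\kappa h)=\sqrt{N/\kappa}$, and

$$
n\le|\mathcal E|+\#\{i\notin\mathcal E:t_i>1+2h\}+\#\{i:1-h<t_i\le1+2h\}.
$$

The first term is $o_P(Nh)$ by (B.3). The second is at most $C\Gamma/h\le CNh$ by (B.2) and (B.8).

For the third, fix $\vartheta$ and a matrix $\Omega$ near $I_K$. The ratio $|\beta_i'\vartheta|/\sqrt{\beta_i'\Omega\beta_i}$ equals $\|\Omega^{-1/2}\vartheta\|$ times the absolute cosine between $\Omega^{1/2}\beta_i$ and a fixed vector. Under the uniform law on the sphere, this cosine has density proportional to $(1-u^2)^{(K-3)/2}$. It therefore has a uniformly bounded density under our assumptions.

The ratio can lie in $(1-h,1+2h]$ only if $\|\Omega^{-1/2}\vartheta\|\ge1/2$, so this event has probability at most $Ch$. Lemma 1 bounds the third term by $C(Nh+\log N)\le CNh$. $\square$

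### B.5 Proof of Proposition 1

Let $\bar g=g_\alpha+g_\beta'\bar f$, $\Phi_j=\Phi(x_{j,T})$ and $\tau=\sqrt{J\log N/N}$. Assumption 2 gives $\tau\to0$ and $\sqrt J\tau=O(1)$. Write $\|\cdot\|_{NT}$ for the root mean square over the training sample, and $\|\cdot\|_2$ for the population norm. Note that

$$
e_j=\epsilon^{-1}\sqrt T\,|(\widehat g-\bar g)(x_{j,T})|+|\sqrt T\,\widehat{\mathrm{SE}}_j-s_j| . \tag{B.11}
$$

**Step 1: cross-sectional averages.** We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $J\times J$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$, it states that

$$
P\Big(\Big\|\sum_iX_i\Big\|>y\Big)\le2J\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).
$$

Let $\widehat Q_t=N^{-1}\sum_i\Phi_{it}\Phi_{it}'$. Taking $R=CJ$, $v=CNJ$ and a union bound gives $\max_{t\le T+1}\|\widehat Q_t-I\|=O_P(\tau)$.

For $z\in\mathbb R^N$, define $P_{jt}z=\Phi_j'\widehat Q^{-1}N^{-1}\sum_i\Phi_{it}z_i$. When the argument is a function, we evaluate it at the $x_{i,t-1}$. Cauchy–Schwarz gives

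$$
|P_{jt}z|\le C\sqrt J\Big(N^{-1}\sum_iz_i^2\Big)^{1/2}. \tag{B.12}
$$

Let $\Phi'\pi$ approximate a coordinate of $g_\beta$ within $\varphi_J$. Both this function and $\|\pi\|$ are bounded. Uniformly in $j,t$,

$$
P_{jt}(\Phi'\pi)-\Phi_j'\pi=\Phi_j'\widehat Q^{-1}(\widehat Q_t-\widehat Q)\pi=\Phi_j'(\widehat Q_t-\widehat Q)\pi+O_P(\sqrt J\tau^2).
$$

In the average $\Phi_j'(\widehat Q_t-I)\pi$, firm $j$ contributes $O(J/N)$. Conditional on firm $j$, the other summands are independent and centered, with absolute value and variance at most $CJ$. Bernstein's inequality and a union bound show that this average is $O_P(\tau)$ uniformly in $j,t$. Together with (B.12), this gives

$$
R_{jt}:=P_{jt}g_\beta-\beta_j,\qquad \max_{j,t}\|R_{jt}\|=O_P(\tau+\sqrt J\varphi_J). \tag{B.13}
$$

Conditional on the characteristics, the $P_{jt}u_t$ are centered, independent over $t$, and sub-Gaussian with variance proxy $CJ/N$. Hence

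$$
\max_{j,t}|P_{jt}u_t|+\sqrt T\max_j\Big|T^{-1}\sum_tP_{jt}u_t\Big|=O_P(\tau). \tag{B.14}
$$

**Step 2: standard errors.** By (2.1), $\sqrt T\,\widehat{\mathrm{SE}}_j$ is the root mean square over $t$ of

$$
\beta_j'(f_t-\bar f)+R_{jt}'(f_t-\bar f)+P_{jt}u_t-P_{jt}(\widehat g-\bar g).
$$

The first term has root mean square $s_j$. The triangle inequality and (B.12)–(B.14) give, for any learner,

$$
\max_j|\sqrt T\,\widehat{\mathrm{SE}}_j-s_j|\le O_P(\delta_J)+C\sqrt J\,\|\widehat g-\bar g\|_{NT}. \tag{B.15}
$$

**Step 3: series forecasts.** Here $\widehat g(x_{j,T})=T^{-1}\sum_tP_{jt}y_t$, and the operator $T^{-1}\sum_tP_{jt}$ reproduces functions in the span of $\Phi$. Let $\bar R_j$ be the time average of $R_{jt}$. Uniformly in $j$,

$$
(\widehat g-\bar g)(x_{j,T})=\frac1T\sum_t(R_{jt}-\bar R_j)'(f_t-\lambda)+\frac1T\sum_tP_{jt}u_t+O_P(\sqrt J\varphi_J).
$$

The $R_{jt}$ depend only on characteristics. Conditional on these, the first average is sub-Gaussian with variance proxy $C\max\|R_{jt}\|^2/T$. A union bound over $j$ gives

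$$
\sqrt T\max_j|(\widehat g-\bar g)(x_{j,T})|=O_P(\delta_J+\sqrt{JT}\varphi_J). \tag{B.16}
$$

Next let $G_t=N^{-1}\sum_i\Phi_{it}g_\beta(x_{i,t-1})'$, with time average $\bar G$. The least-squares formula gives

$$
\|\widehat g-\bar g\|_{NT}\le C\varphi_J+C\Big\|\frac1T\sum_t(G_t-\bar G)(f_t-\lambda)+\frac1{NT}\sum_{i,t}\Phi_{it}u_{i,t}\Big\|.
$$

The $G_t$ have a common mean and total variance at most $CJ/N$. The vector inside the norm therefore has second moment at most $CJ/(NT)$. Since $J\le T$, the right side of (B.15) is $O_P(\delta_J)$. With (B.11) and (B.16), we obtain $\max_je_j=o_P(h)$. This proves (i).

**Step 4: networks.** Condition on the factors, on the event that

$$
\|\bar f-\lambda\|\le1,\qquad \operatorname{tr}S\le C,\qquad \max_t\|f_t-\bar f\|\le C\sqrt{\log N}.
$$

This event has probability tending to one. For fixed $g\in\mathcal G$, put $\phi=g-\bar g$ and

$$
Z_{it}(g)=\phi(x_{i,t-1})^2-2\phi(x_{i,t-1})\{g_\beta(x_{i,t-1})'(f_t-\bar f)+u_{i,t}\}.
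$$

These variables are conditionally independent. Their average $\bar Z(g)$ has mean $\|\phi\|_2^2$, because $\sum_t(f_t-\bar f)=0$. They satisfy Bernstein's moment condition with average variance bound $C\|\phi\|_2^2$ and scale $C\sqrt{\log N}$. With probability at least $1-2e^{-y}$, therefore,

$$
\big|\bar Z(g)-\|\phi\|_2^2\big|\le\tfrac12\|\phi\|_2^2+\frac{Cy\sqrt{\log N}}{NT}.
$$

The same bound holds with $\|\phi\|_{NT}^2$ in place of $\bar Z(g)$.

Take $y=Cp\log N$ and a union bound over a $1/(NT)$-net of $\mathcal G$. The discretization error is $O_P(1/(NT))$. Since $\widehat g$ minimizes $\bar Z$, comparison with an approximant of $\bar g$ gives

$$
\|\widehat g-\bar g\|_2^2+\|\widehat g-\bar g\|_{NT}^2=O_P\Big(\frac\Lambda{NT}\Big). \tag{B.17}
$$

Suppose $\Lambda=o(h\sqrt T)$. Then (B.15) gives $\max_j|\tilde r_j|=O_P(\delta_J)=o_P(h)$. The $x_{j,T}$ are independent of the training data, so Markov's inequality and (B.17) give $\sum_jr_j^2=O_P(\Lambda)=o_P(h/\kappa)$. For fixed $\eta>0$, $e_j>\eta h$ then implies $e_j\le2|r_j|$. Condition R($h$) follows.

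Under Assumption 3(ii), use the Gagliardo–Nirenberg inequality on the cube,

$$
\|\phi\|_\infty\le C\|\phi\|_2^{2s_0/(2s_0+d)}\|\phi\|_{C^{s_0}}^{d/(2s_0+d)} .
$$

The alternative rate condition and (B.17) give $\sqrt T\|\widehat g-\bar g\|_\infty=o_P(h)$. By (B.11), (B.15) and $J\le T$, we obtain $\max_je_j=o_P(h)$. $\square$

### B.6 Proofs of Theorems 4 and 5

For a nonzero portfolio $\omega$, let $\widehat b=\gamma B'\omega$ and $\mathrm{IV}=\gamma^2\omega'D\omega$. A subscript $\perp$ denotes the component orthogonal to $\lambda$. When $a=0$,

$$
\mathcal L=\|\lambda\|^2\,\frac{\|\widehat b_\perp\|^2+\mathrm{IV}}{\|\widehat b\|^2+\mathrm{IV}} . \tag{B.18}
$$

**Theorem 4.** By Theorem 1(ii), the denominator tends to $\|\lambda\|^2$. Also,

$$
\sqrt T\,\widehat b_\perp=\sqrt T\,\bar f_\perp-\epsilon\theta_\perp .
$$

The last term is $o_P(1)$. In part (i) this is because $\theta\to^P\lambda/\|\lambda\|$. In part (ii) it is because $\epsilon\to0$ and $\theta$ is bounded. The central limit theorem gives $X_T:=T\|\widehat b_\perp\|^2\to^d\chi^2_{K-1}$.

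For part (i), insert the formula for IV from Theorem 2. The equivalence follows from

$$
T/n^*\asymp\big(T^{(K+3)/4}/N\big)^{2/(K+1)} .
$$

For part (ii), $T\cdot\mathrm{IV}=o_P(T\kappa)=o_P(1)$. The benchmark limit is the case $\widehat b=\bar f$, $\mathrm{IV}=0$. $\square$

**Theorem 5(i).** The plug-in portfolio satisfies $\gamma D\omega=\widehat\mu-B\widehat b$, so $\mathrm{IV}\ge c\|\Pi\widehat\mu\|^2$.

Let $\mathbf\Phi$ be the matrix with rows $\Phi(x_{j,T})'$. Conditional on characteristics and factors, $\Pi\widehat\mu$ is normal with covariance at least $c(NT)^{-1}\Pi\mathbf\Phi\mathbf\Phi'\Pi$. We have $\mathbf\Phi'\mathbf\Phi\succeq NI/2$, and $I-\Pi$ has rank $K$. This covariance therefore has at least $J-K$ eigenvalues above $c/T$.

Hence $\|\Pi\widehat\mu\|^2$ stochastically dominates $c\chi^2_{J-K}/T$, and $\mathrm{IV}\ge cJ/T$. Moreover,

$$
B'\Sigma^{-1}=(I+B'D^{-1}B)^{-1}B'D^{-1}
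$$

has norm $O_P(N^{-1/2})$. With (B.16), this gives $\|\widehat b\|\le\|\bar f\|+o_P(1)$. The claim follows from (B.18) and $J\le T$.

**Theorem 5(ii).** In this part, set $W=\gamma\sqrt T\,\widehat\omega$, $b=B'W$, $V=W'DW$ and $\theta=\sqrt T\bar f-b$. The variables $\zeta_i=T^{-1/2}\sum_t\zeta_{i,t}$ are i.i.d. standard normal. The first-order conditions give $\sigma_i|W_i|=z_i(\theta,\epsilon)_+$, where

$$
z_i(\vartheta,\epsilon)=\left|\frac{\beta_i'\vartheta}{\sigma_i}+\zeta_i\right|-\frac{\epsilon\,w(x_i)}{\sigma_i}.
$$

Let $\eta=1/\sqrt{\log N}$. The normal hazard rate at $u$ is at most $1+u_+$. Treating $u\le2\sqrt{\log N}$ and larger $u$ separately gives

$$
P(\zeta_i>u)\le CP(\zeta_i>u+\eta)+N^{-2}\qquad\text{for all }u .
$$

Apply this to both tails, conditional on $x_i$. For every fixed $(\vartheta,\epsilon)$,

$$
P\{z_i(\vartheta,\epsilon)>0\}\le CP\{z_i(\vartheta,\epsilon)>\eta\}+2N^{-2}.
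$$

Both events are unions of two half-spaces in $(\beta_i/\sigma_i,\ w(x_i)/\sigma_i,\ \zeta_i)$. By Lemma 1, simultaneously for all $\epsilon\ge0$,

$$
n\le C\,\#\{i:\sigma_i|W_i|>\eta\}+C\log N\le C(1+V)\log N . \tag{B.19}
$$

We now bound $\|b\|^2$ in two ways. Cauchy–Schwarz and (B.19) give

$$
\|b\|^2\le CnV\le CV(1+V)\log N . \tag{B.20}
$$

Multiplying the first-order conditions by $W_i$ and summing gives

$$
\|b\|^2+V\le\sqrt T\,\bar f'b+\max_i|\zeta_i|\sqrt{nV}.
$$

Since $\max_i\zeta_i^2\le C\log N$, this implies

$$
\|b\|^2\le CT+C(1+V)\log^2N . \tag{B.21}
$$

Use (B.20) when $V\le\sqrt{T/\log N}$, and (B.21) otherwise. Because $\log^3N\le T$, both cases yield $\|b\|^2\le CV\sqrt{T\log N}$. If $W\ne0$, (B.18) gives

$$
\mathcal L\ge\frac{\|\lambda\|^2V}{\|b\|^2+V}\ge\frac c{\sqrt{T\log N}} .
$$

If $W=0$, then $\mathcal L=\|\lambda\|^2$ and the bound also holds. $\square$
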